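# Scaling Laws for Nearest Neighbor Classifiers: Harmonic Cones and Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the $k$-nearest neighbor classifier escapes the curse of dimensionality, for data made of a low-dimensional signal with overlapping classes and many irrelevant features. Two indices $m\le \ell\le\infty$, computed from moments of the signal, govern the learning curve in dimension $d$. Under a nondegenerate margin, the best excess risk over $k\le\rho_1 n$, where $\rho_1$ is a small constant, is of order
$$\min\Big\{1,\ \frac{d^m}{\min\{n,d^\ell\}}\Big\}\qquad\text{for } n\le e^{cd}.$$
Learning thus starts at $n\asymp d^m$ and stalls at $n\asymp d^\ell$. We classify the distributions with $\ell=\infty$. In particular, their Bayes classifier must be the sign of a homogeneous harmonic polynomial, up to translation. With Gaussian irrelevant features this gives a dichotomy over all choices of $k$. Either a dimension-free power law persists up to exponential sample sizes, or some inverse-polynomial accuracy requires exponentially many samples.

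## 1 Introduction

Worst-case theory says that nearest neighbor methods need a number of samples exponential in the dimension. In practice their error often falls quickly, and sometimes it falls quickly and then levels off. Yang and Zhang [YZ25] asked which distributions allow fast convergence, and at what sample size a fast scaling law breaks down.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$. Write $R(f)=\mathbb P[f(X)\ne Y]$ for the test error and $R^*$ for the Bayes risk. We study the expected excess risk of the $k$-nearest neighbor ($k$-NN) classifier,
$$\mathcal E(n,k)\triangleq \mathbb E R(\hat f_{n,k})-R^* .$$

Two examples in [YZ25] show how much $\mathcal E$ can vary.

- For logistic regression with a standard Gaussian design, $\mathcal E(n,k)\lesssim d/n$ with $k\asymp n$, as long as $n\le e^{cd}$.
- If the two coordinates carrying the label are instead uniform on a certain rectangle, then $\mathcal E(n,k)\gtrsim1$ for every $k$ and all $n\le e^{cd/\log d}$.

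In both examples the label depends on a few coordinates and the rest are independent noise. We answer the two questions for this class of models, with no parametric assumption on the signal or the label.

### 1.1 Contributions

**A two-sided scaling law.** We attach to the signal a harmonic polynomial $H$ and two indices $m\le\ell$. Theorem 1 shows that the excess risk is governed by
$$\frac1k\Big(\frac{d}{\log(n/k)}\Big)^{m}+\Big(\frac{\log(n/k)}{d}\Big)^{\ell-m}.$$
The indices do not depend on the law of the irrelevant features. The two examples above are the cases $(m,\ell)=(1,\infty)$ and $(1,1)$.

**A classification of fast rates.** Theorem 2 describes all signals with $\ell=\infty$. Their decision boundary is a harmonic cone, and every harmonic cone occurs. Fast rates are therefore possible for parities and for some curved boundaries, but they are highly non-generic.

**A dichotomy over all $k$.** Theorem 3 shows that when $\ell<\infty$ and the noise is Gaussian, no tuning of $k$ avoids a polynomial floor before exponential sample sizes.

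**Connection to previous results.** Theorem 4 shows that the same cone condition is necessary for the rate $1/n$ in the classical setting of fixed $d$, small $k/n$ and analytic class densities. Corollary 1 shows that the stochastic dominance property used in [YZ25] is exactly the degree-one case.

### 1.2 Background and Model

The classifier $\hat f_{n,k}(x)$ equals $1$ if at least $k/2$ of the $k$ sample points closest to $x$ in Euclidean distance have label $1$, and equals $0$ otherwise.

Let $X=(Z,W)\in\mathbb R^s\times\mathbb R^{d-s}$, where the law of $(Z,Y)$ is fixed and $W$ is independent of $(Z,Y)$. Since $k$-NN is invariant under rotations, the signal may lie in any unknown subspace. Let $p$ be the density of $Z$, and put
$$\eta(z)\triangleq\mathbb P[Y=1\mid Z=z],\qquad g\triangleq(2\eta-1)p .$$
The Bayes classifier is $\mathbf 1\{g(z)\ge0\}$.

**Assumption 1 (Signal).** The density $p$ is bounded and vanishes outside a connected open set $\Omega$, and $\mathbb Ee^{c\|Z\|^2}<\infty$ for some $c>0$. The function $g$ is $C^1$ on $\Omega$ and takes both signs. The set $\{z\in\Omega:g=0,\ \nabla g=0\}$ has zero $(s-1)$-dimensional Hausdorff measure.

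The last condition allows corners and crossings of the decision boundary. The regular part of the boundary is
$$\Gamma\triangleq\{z\in\Omega: g(z)=0,\ \nabla g(z)\neq0\}.$$

**Assumption 2 (Noise).** The coordinates of $W$ are independent. For a constant $K$, each is either centered Gaussian with variance in $[1/K,K]$, or has a density supported in $[-K,K]$ with total variation at most $K$.

**Notations.** Both assumptions are in force throughout. Except in Theorem 4, $d$ is sufficiently large. The positive constants $c,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, may change from line to line. They may depend on the law of $(Z,Y)$, on $K$ and on the exponent $\beta$ below, but never on $n,k,d$. We write $|z|_+=1+\|z\|$, and $\Phi$ is the standard normal distribution function.

## 2 The Scaling Law

### 2.1 Pointwise Predictions

Let $q(z,y)\triangleq2\langle z,y\rangle-\|y\|^2=\|z\|^2-\|y-z\|^2$. Define the *moment polynomials*
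$$P_j(z)\triangleq\mathbb E\big[(2Y-1)\,q(z,Z)^j\big]=\int g(y)\,q(z,y)^j\,dy,\qquad j\ge0 .$$
Then $\deg P_j\le j$. The constant $P_0$ is the class imbalance. For balanced classes, $P_1$ compares the mean squared distances from $z$ to the two classes.

**Definition 1.** Let
$$m\triangleq\min\{j:P_j\not\equiv0\},\qquad H\triangleq P_m,\qquad j_*\triangleq\inf\{j:P_j\not\equiv 0\text{ on }\Gamma\}.$$
The signal is *aligned* if $gH\ge0$ on $\Omega$. Set $\ell\triangleq j_*$ if it is aligned, and $\ell\triangleq m$ otherwise.

Appendix B shows that $m<\infty$, that $H$ is harmonic, and that aligned signals have $\ell>m$. Throughout,
$$h\triangleq\frac{\log(n/k)}{d}.$$

**Proposition 1.** Let $\mathcal K\subset\mathbb R^s$ be a compact set on which $H$ does not vanish. There are constants, depending also on $\mathcal K$, such that the following holds. If $C\le\log(n/k)\le cd$, $z\in\mathcal K$, and $W$ is a fresh noise vector, then
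$$\mathbb P\big[\hat f_{n,k}(z,W)\ne\mathbf 1\{H(z)>0\}\big]\le Ce^{-ckh^m}+e^{-cd}.$$

So in this range $k$-NN learns the sign of a harmonic polynomial, whatever the Bayes classifier is. For instance, if $\Gamma$ contains a sphere, the maximum principle shows that $H$ cannot vanish on $\Gamma$, and the signal is not aligned.

### 2.2 Excess Risk Bounds

For an aligned signal, call $\beta>0$ a *margin exponent* if for each $L\ge0$,
$$\int|g(z)|\,\mathbf 1\{|H(z)|\le t|z|_+^L\}\,dz\le C_Lt^\beta\qquad\text{for all }t>0. \tag{1}$$
Every $\beta<1/m$ is a margin exponent. The nondegenerate value is $\beta=2$. It is valid whenever $|g|\le C|H|e^{-c\|z\|}$ and $\|\nabla H\|\ge c$ on $\Omega\cap\{|H|\le c\}$ (Lemma 4). For a signal that is not aligned, set $\beta=2$.

**Theorem 1 (Scaling law).** There is a constant $\rho_1>0$ with the following property. Suppose $k\le\rho_1n$ and $\log(n/k)\le cd$. Put
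$$r_{n,k}\triangleq\min\Big\{1,\ \frac1{kh^m}+h^{\ell-m}\Big\},\qquad h^\infty\triangleq0 .$$
Then
$$c\,r_{n,k}\le\mathcal E(n,k)\le C\,r_{n,k}^{\beta/2}+Ce^{-c/h}.$$

If $\ell<\infty$, the exponential term is absorbed by the other term. In the stated range, $kh^m\lesssim n/d^m$ and $h\gtrsim1/d$, and both bounds are attained at $k=\lfloor\rho_1n\rfloor$. Hence for $\beta=2$,
$$\min_{k\le\rho_1n}\mathcal E(n,k)\asymp\min\Big\{1,\ \frac{d^m}{\min\{n,d^\ell\}}\Big\},\qquad 1/\rho_1\le n\le e^{cd}. \tag{2}$$

**Proof Sketch.** Conditioning on a ball of mass $k/n$ acts on the signal like the weight $e^{\theta q(z,y)}$ with $\theta\asymp\sqrt h$. The expected vote therefore behaves like $\sum_j\theta^jP_j(z)/j!$. Its leading term, of order $\theta^mH(z)$, must exceed the sampling error $k^{-1/2}$. The first term that does not vanish on $\Gamma$ moves the boundary by about $\theta^{\ell-m}$, which costs $h^{\ell-m}$. The full proof is in Appendix C.

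**Remark 1 (More data can hurt).** Take the usual choice $k=\lfloor n^a\rfloor$ with $0<a<1$, and suppose $m<\ell<\infty$ and $\beta=2$. Once $k\ge d^\ell$, the excess risk is of order $(\log n/d)^{\ell-m}$. It grows with $n$ and returns to constant order at $n=e^{cd}$.

**Remark 2 (All pairs $1\le m<\ell\le\infty$ occur).** Let $Z$ be uniform on a centered planar annulus, and let $g$ be a small positive multiple of $\operatorname{Im}(z_1+\mathrm iz_2)^m$. Then $\ell=\infty$ by Theorem 2 below, and $\beta=2$.

For a finite $\ell>m$, add to $g$ a small smooth function compactly supported in $\{g>0\}$. Choose it orthogonal to all polynomials of degree below $2\ell$, but not to $\|y\|^{2\ell}$. This preserves the sign of $g$ and the polynomials $P_0,\dots,P_{\ell-1}$, and it adds a nonzero constant to $P_\ell$.

## 3 Fast Rates and Plateaus

### 3.1 Harmonic Cones

Given an origin in $\mathbb R^s$, expand $g$ on each sphere in spherical harmonics:
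$$g(r\omega)=\sum_{i\ge0}g_{i,r}(\omega),\qquad\|\omega\|=1 .$$
Here $g_{i,r}$ is a homogeneous harmonic polynomial of degree $i$.

**Theorem 2 (Classification).** The following are equivalent.

- (a) $\ell=\infty$.
- (b) $j_*=\infty$. Equivalently, the two classes have equal mass in every ball centered on $\Gamma$.
- (c) For some choice of origin there is a homogeneous harmonic polynomial $H_0\ne0$ such that $gH_0\ge0$, and $H_0$ divides $g_{i,r}$ for all $i$ and almost all $r$.

In this case $H$ is a positive multiple of $H_0$, and $m=\deg H_0$.

**Proof Sketch.** Under (b), the $P_j$ share a factor that has the sign of $g$. This factor is not orthogonal to $g$, so it has degree at least $m$ and is a constant multiple of $H$. Hence $P_{m+1}/H$ is affine. A differential identity between $P_{m+1}$ and $P_m$ then becomes Euler's equation for a homogeneous function. See Appendix B.

A harmonic polynomial vanishing on a hyperplane is odd under the reflection in that hyperplane. So for $m=1$, condition (c) says that $g$ is odd under a reflection and nonnegative on one side of the mirror. For $s=2$ the boundary consists of $m$ concurrent lines at equal angles, and $g$ is odd in each of them.

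Curved boundaries appear when $s\ge3$. Any nonconstant homogeneous harmonic $H_0$ is realized by a standard Gaussian design with $2\eta(z)-1=cH_0(z)e^{-\|z\|^2}$. Among the circular cones $z_1^2+z_2^2=tz_3^2$, $t>0$, only $t=2$ can be the boundary of a signal with $\ell=\infty$.

The fast rate in [YZ25] rests on the correct class being the majority in every ball around every test point. That mechanism covers only the first of these cases.

**Corollary 1.** The inequality $g(z)\,\mathbb E[(2Y-1)\mathbf 1\{\|X-x\|\le r\}]\ge0$ holds for all $x=(z,w)$ and all $r>0$ if and only if $(m,\ell)=(1,\infty)$.

### 3.2 A Dichotomy over All Choices of $k$

Theorem 1 requires $k/n$ to be small. At special larger values of $k/n$ the leading bias can cancel, so one might hope to remove the plateau by tuning. The next theorem rules this out.

**Theorem 3 (Dichotomy).** Let $W\sim\mathcal N(0,I_{d-s})$ and $n\le e^{cd}$.

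1. If the conditions of Theorem 2 hold, then
$$c\min\{1,d^m/n\}\le\min_{1\le k\le n}\mathcal E(n,k)\le C(d^m/n)^{\beta/2}.$$
2. Otherwise $j_*<\infty$, and
$$\min_{1\le k\le n}\mathcal E(n,k)\ge c\,d^{-(j_*-m+3)} .$$
If moreover $\ell=m\le1$, the right-hand side can be replaced by a constant $c$.

Consequently, $k$-NN reaches every inverse-polynomial accuracy with polynomially many samples if and only if condition (c) of Theorem 2 holds.

**Proof Sketch.** When $k/n\approx\rho$, the leading bias on $\Gamma$ carries the factor $\Phi^{(j_*)}(\Phi^{-1}(\rho))$, which can vanish. The exact value of $\rho$ that cancels the bias depends on the norm of the test point's noise. We show that this dependence is never degenerate, so no single $k$ works for most test points. See Appendix D.

**Examples.** Take standard Gaussian noise.

- *Unbalanced classes.* Here $m=\ell=0$, and the excess risk is at least a constant for all $k$ and $n\le e^{cd}$.
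- *Logistic regression with $Z\sim\mathcal N(0,\Sigma)$ and parameter $\theta_*\ne0$.* Stein's identity gives $H(z)\propto\langle\Sigma\theta_*,z\rangle$. If $\theta_*$ is an eigenvector of $\Sigma$, the rate is $\min\{1,d/n\}$. Otherwise the excess risk is at least a constant for all $k$ and $n\le e^{cd}$.
- *The rectangle of [YZ25].* Here $Z$ is uniform on $[-1,1]\times[-4,4]$ and $2\eta-1=\tanh(z_1-z_2/2)$. The vector $\nu=\mathbb E(2Y-1)Z$ satisfies $|\nu_1|\le\frac12<|\nu_2|$, so $H=2\langle\nu,z\rangle$ is not aligned. Their constant lower bound extends from $n\le e^{cd/\log d}$ to $n\le e^{cd}$.
- *Smoothed parity.* For $Z\sim\mathcal N(0,I_m)$ and $2\eta-1=\prod_{i\le m}\tanh z_i$, condition (c) holds with $H_0=z_1\cdots z_m$. Any fixed small excess risk takes $\Theta(d^m)$ samples.

### 3.3 Fixed Dimension

The cone condition is also necessary when there are no irrelevant features.

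**Theorem 4.** Let $X=Z$, with $d=s$ fixed and $\Omega=\mathbb R^d$. Suppose that $p$ is continuous and positive and that $g$ is real analytic. If the conditions of Theorem 2 fail, there is an integer $i\ge1$ such that
$$\mathcal E(n,k)\ge c\,n^{-4i/(4i+d)}\qquad\text{for all }k\le cn .$$

The case $i=1$ is the familiar exponent $4/(d+4)$ of [Sam12].

## 4 Conclusions and Discussions

With many irrelevant features and $k/n$ small, $k$-NN learns the sign of one harmonic polynomial. The moment polynomials determine when it starts to do so and how closely it can approach the Bayes rule. A lasting power law requires a harmonic cone.

The results have several limits. The signal law is fixed, and the constants depend on it. The two bounds of Theorem 1 match only when $\beta=2$. The floor over all $k$ is proved for standard Gaussian noise, and for aligned signals it lies a factor $d^3$ below the plateau in (2). Finally, the classification concerns overlapping classes. Proposition 1 uses only the tail condition in Assumption 1 and $g\not\equiv0$, so it also applies to classes on disjoint compact sets. For those it is enough that $H$ separates them strictly.

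## Appendix A: Additional Related Works

**Nearest neighbors.** Rates under smoothness and margin conditions are given in [CD14, GKM16], and risk expansions at fixed $d$ in [Sam12, CBS20]. Much faster rates follow when almost no mass lies near the boundary [YSL26]. These rates deteriorate with the dimension. The closest work to ours is [YZ25]. We take from it the signal and noise decomposition, the use of $k\asymp n$, and the Gaussian approximation of the noise distance.

**High-dimensional asymptotics.** For fixed $n$ and $d\to\infty$, nearest neighbor rules are known to compare mean squared distances [HMN05]. Kernel smoothers with exponentially many samples are analyzed by methods of statistical physics in [ZP24, BM24]. The index $m$ resembles the information exponent [BGJ21]. Kernel ridge regression learns one more polynomial degree at each integer power of $d$ [GMMM21]. Proposition 1 shows that $k$-NN with small $k/n$ stops after its first step. The analytic tools below are the classical saddlepoint and Edgeworth methods [Dan54, BR60].

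**Vanishing spherical means.** Condition (b) of Theorem 2 says that all spherical means of $g$ centered on $\Gamma$ vanish. Agranovsky and Quinto [AQ96] classified such sets of centers for compactly supported functions in the plane. They conjectured a description by harmonic cones in higher dimensions; see also [AK05, Agr15].

The use of moment polynomials and of their common factor, and the harmonicity of the first nonzero one, come from that literature and go back to Lin and Pinkus (see [AQ96]). The spherical harmonic analysis of sets already known to be cones appears in [AVZ99]. Our proof that $\Gamma$ lies on a cone uses extra information, namely that $g$ changes sign exactly across $\Gamma$. It makes no claim about the general conjecture.

## Appendix B: Structure of the Moment Polynomials

For $f\in\{p,g\}$ define
$$A_f(\zeta)\triangleq\int f(y)e^{\zeta q(z,y)}dy=e^{\zeta\|z\|^2}\int f(y)e^{-\zeta\|y-z\|^2}dy .$$
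Near $\zeta=0$ we have $A_g(\zeta)=\sum_jP_j(z)\zeta^j/j!$. A change of origin multiplies $A_g$ by $e^{\zeta l(z)}$ with $l$ affine. Hence $m$, $H$, $j_*$ and $\ell$ do not depend on the origin.

A signed measure with exponential tails is determined by its moments. This has two consequences.

- The degree-$j$ part of $P_j$ is $2^j\int g(y)\langle z,y\rangle^jdy$. So $m<\infty$, and $g$ is orthogonal to all polynomials of degree below $m$.
- All $P_j$ vanish at $z$ if and only if $g$ integrates to zero over every ball centered at $z$. If this happens and $z\in\Omega$, then $g(z)=0$.

Next, $\Delta_zq^{j+1}=4(j+1)j\|y\|^2q^{j-1}$ and $\langle z,\nabla_zq\rangle=q+\|y\|^2$. Therefore
$$\Delta P_{j+1}=4(j+1)\big(\langle z,\nabla P_j\rangle-jP_j\big). \tag{3}$$
Taking $j=m-1$ shows that $H$ is harmonic. For $m=0$ it is constant.

We use three standard facts.

- The common real zeros of polynomials with no common factor form a set of dimension at most $s-2$. This set is empty if $s=1$.
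- The same holds for the zeros of a square-free polynomial at which its gradient vanishes.
- Removing a relatively closed set of zero $(s-1)$-dimensional measure does not disconnect $\Omega$.

By the third fact, $\Gamma$ is a nonempty $C^1$ hypersurface. By the first fact and continuity, if a family of polynomials vanishes on $\Gamma$, then so does its greatest common divisor.

**Lemma 1.** Let $\Psi$ be a square-free divisor of $H$. Suppose that $\Psi=0$ on $\Gamma$ and that $g=0$ on $\Omega\cap\{\Psi=0\}$. Then $H$ is a constant multiple of $\Psi$, $\deg H=m$, and the signal is aligned.

*Proof.* Let $E$ be the set of points of $\Omega$ where $g$ or $\Psi$ vanishes together with its gradient. Then $\Omega\setminus E$ is connected. On it, $g$ and $\Psi$ have the same zeros, and both have nonzero gradient at these zeros. Using $\Psi$ as a local coordinate shows that $g/\Psi$ extends to a continuous, nowhere vanishing function on $\Omega\setminus E$.

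So $g\Psi$ has one sign on $\Omega$, and $\int g\Psi\ne0$. This forces $\deg\Psi\ge m\ge\deg H$, which proves the first two claims. Finally, $gH$ has one sign, and
$$\int gH=2^m\iint g(z)g(y)\langle z,y\rangle^m\,dy\,dz=2^m\Big\|\int g(y)\,y^{\otimes m}dy\Big\|^2\ge0 .$$
Hence $gH\ge0$. ∎

**Lemma 2.** If the signal is aligned, then $H=0$ on $\Gamma$, $\deg H=m$, and $H$ divides every polynomial $Q$ that vanishes on $\Gamma$.

*Proof.* Since $g$ changes sign across $\Gamma$, we have $H=0$ there. If $z\in\Omega$ and $g(z)\ne0$, then $H$ has one sign near $z$, so $H(z)\ne0$ by the maximum principle. Now apply Lemma 1 to the square-free part of $\gcd(H,Q)$. ∎

*Proof of Theorem 2.* (a) implies (b) by definition.

Assume (b), and let $\Psi$ be the square-free part of the greatest common divisor of all the $P_j$. It vanishes on $\Gamma$. At a zero of $\Psi$ in $\Omega$ all $P_j$ vanish, hence so does $g$. By Lemma 1 the signal is aligned, which gives (a). Moreover $H$ has degree $m$ and divides every $P_j$.

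In particular $P_{m+1}=(\langle v,z\rangle+v')H$ for a vector $v$ and a scalar $v'$. Since $H$ is harmonic, (3) gives
$$2\langle v,\nabla H\rangle=4(m+1)\big(\langle z,\nabla H\rangle-mH\big).$$
With $a=v/(2m+2)$ this reads $\langle z-a,\nabla H\rangle=mH$. So $H$ is homogeneous about $a$, which we now take as the origin.

A homogeneous divisor of $P_j$ divides each homogeneous part of $P_j$. Thus $H$ divides $\int g(y)\langle z,y\rangle^l\|y\|^{2\nu}dy$ for all integers $l,\nu\ge0$. By the Funk–Hecke formula, for a radial weight $\varphi$,
$$\int g(y)\langle z,y\rangle^l\varphi(\|y\|)\,dy=\sum_{\substack{i\le l\\ l-i\text{ even}}}c_{l,i}\|z\|^{l-i}\int_0^\infty g_{i,r}(z)\varphi(r)r^{l+s-1}dr,\qquad c_{l,l}\ne0. \tag{4}$$
Suppose inductively that $H$ divides $g_{i,r}$ for all $i<l$ and almost all $r$. Then $H$ divides $\int_0^\infty g_{l,r}\,r^{2\nu+l+s-1}dr$ for every $\nu$. Apply any linear functional that annihilates the degree-$l$ multiples of $H$. Moment determinacy shows that it also annihilates $g_{l,r}$ for almost all $r$. This proves (c) with $H_0=H$.

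Conversely, assume (c). By (4), $H_0$ divides every $P_j$. Since $gH_0\ge0$, the polynomial $H_0$ vanishes on $\Gamma$, and (b) follows. Then $H_0$ divides $H$, and $H$ divides $H_0$ by Lemma 2. Their ratio is positive because both have the sign of $g$. ∎

We next record expansions of $A_f$ that are uniform in $z$. Fix a small $\delta_1>0$ and consider the strip
$$|\operatorname{Re}\zeta|\,|z|_+\le\delta_1 . \tag{5}$$
On it, $|\operatorname{Re}(\zeta q(z,y))|\le\delta_1(2\|y\|+\|y\|^2)$. Taylor's formula and the tail condition give
$$\Big|A_f(\zeta)-\sum_{i<j}\frac{\zeta^i}{i!}\int f(y)q(z,y)^idy\Big|\le C_j(|\zeta||z|_+)^j . \tag{6}$$

**Lemma 3.** For an aligned signal, on the strip (5),
$$\Big|A_g(\zeta)-\frac{H(z)\zeta^m}{m!}\Big|\lesssim\begin{cases}|H(z)|\sum_{m<i<\ell}|\zeta|^i|z|_+^{i-m}+(|\zeta||z|_+)^\ell,&\ell<\infty,\\[2pt] |H(z)|\,|\zeta|^{m+1}|z|_+,&\ell=\infty.\end{cases}$$
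In the second case the origin is placed at the vertex of the cone, here and in what follows.

*Proof.* If $\ell<\infty$, Lemma 2 shows that for $m<i<\ell$, $P_i$ equals $H$ times a polynomial of degree at most $i-m$. Apply (6) with $j=\ell$.

If $\ell=\infty$, put $U(\xi,\zeta)=\int g(y)e^{2\langle\xi,y\rangle-\zeta\|y\|^2}dy$. For a small $c_0$, this function is holomorphic on $\mathbb C^s\times\{|\operatorname{Re}\zeta|<c_0\}$, and it is bounded on the part where $\|\operatorname{Re}\xi\|\le3$. By (4), each homogeneous term of its expansion in $\xi$ is a multiple of $H(\xi)$.

Choose a real unit vector $e$ with $H(e)\ne0$. The polynomial $t\mapsto H(\xi+te)$ has degree $m$ and leading coefficient $H(e)$. Some circle $|t|=r\le1$ stays at distance at least $1/(4m)$ from its roots. By the maximum principle, every entire $V$ therefore satisfies
$$|V(\xi)|\le C\max_{|t|\le1}|(HV)(\xi+te)| .$$
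Apply this to the partial sums of the expansion of $U$ and to their differences. We obtain $U(\xi,\zeta)=H(\xi)V(\xi,\zeta)$, with $V$ holomorphic and bounded for $\|\operatorname{Re}\xi\|\le2$.

By Cauchy's estimates, $\nabla V$ is bounded on $\{\|\operatorname{Re}\xi\|\le1,\ |\operatorname{Re}\zeta|\le c_0/2\}$. The claim follows because $A_g(\zeta)=\zeta^mH(z)V(\zeta z,\zeta)$ and $V(0,0)=1/m!$. ∎

**Lemma 4.** For an aligned signal, (1) holds for every $\beta<1/m$. It holds with $\beta=2$ under the conditions stated after (1).

*Proof.* Since $\deg H=m$, there is a direction along which $H$ has degree $m$ and a fixed leading coefficient. Integrating along it, the set $\{|H|\le t,\ \|z\|\le R\}$ has volume $O(R^{s-1}t^{1/m})$. For small $t$, truncate (1) at $R=C\sqrt{\log(1/t)}$ to get the first claim.

For the second claim, let $t\le c$, and split $\Omega\cap\{|H|\le t\}$ according to which partial derivative of $H$ is at least $c/\sqrt s$ in absolute value. On each line $H$ has at most $m$ monotone pieces. So $\Omega\cap\{|H|\le t,\ \|z\|\le R\}$ has volume $O(R^st)$ for $R\ge1$. This bound is trivial for $t>c$. The shell $R\le|z|_+<R+1$ thus contributes $O(t^2R^{2L+s}e^{-cR})$ to (1). Sum over $R=1,2,\dots$. ∎

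## Appendix C: Proofs for Section 2

### C.1 Reduction to the Expected Vote

For $x=(z,w)$, let $b(x,\rho)$ be the mean of $2Y-1$ given that $X$ lies in the ball of mass $\rho$ centered at $x$.

Let $k<n$. The mass $\rho$ of the ball reaching the $(k+1)$-th neighbor is distributed as the $(k+1)$-th order statistic of $n$ uniform variables, whatever $x$ is. Given $\rho$, the number of neighbors with label $1$ is binomial with parameters $k$ and $(1+b(x,\rho))/2$ [KR92]. Let $\mathrm{err}(x,\rho)$ be the conditional probability that the vote disagrees with the Bayes rule. Then
$$\mathcal E(n,k)=\int|g(z)|\ \mathbb E\,\mathrm{err}\big((z,W),\rho\big)\,dz, \tag{7}$$
with $W$ and $\rho$ independent. Moreover,
$$\mathrm{err}\le e^{-kb^2/2}\ \text{ if }gb>0,\qquad\qquad \mathrm{err}\ge\tfrac18\ \text{ if }gb<0\text{ or }kb^2\le\tfrac1{32}. \tag{8}$$
The first bound is Hoeffding's inequality. For the second, each outcome of the vote has probability at least $1/4$ when $b=0$. Then use monotonicity in $b$, or Pinsker's bound $\sqrt{kb^2/2}$ on the total variation distance.

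Call $\rho$ *typical* if $k/(4n)\le\rho\le8k/n$. The Markov and Chernoff inequalities give
$$\mathbb P[\rho\text{ is not typical}]\le\min\{\tfrac12,\ 2e^{-ck}\}. \tag{9}$$

For lower bounds, fix $z_*\in\Gamma$, with $P_{j_*}(z_*)\ne0$ if $j_*<\infty$. Let $e$ be the unit vector along $\nabla g(z_*)$. Choose a small compact piece $\Gamma_0$ of $\Gamma$ around $z_*$ that is a graph over a ball in $e^\perp$, and a small $u_0>0$. For $z_0\in\Gamma_0$ and $0<|u|\le u_0$ we then have $g(z_0+ue)/u\ge c$. If $j_*<\infty$, then $P_{j_*}$ has constant sign and stays away from zero on these segments.

**Lemma 5.** Let $u_1\le u_0$. Suppose that for each $z_0\in\Gamma_0$, with probability at least $c$ over $(W,\rho)$, one of the following holds on the segment $\{z_0+ue:|u|\le u_1\}$: $b$ has a constant nonzero sign, or $kb^2\le1/32$ throughout. Then $\mathcal E(n,k)\gtrsim u_1^2$.

*Proof.* The function $g$ changes sign at $u=0$. So by (8), $\mathrm{err}\ge1/8$ on at least one half of the segment. The integral of $|g|$ over either half is at least $cu_1^2$. Integrate over the base of the graph and use (7). ∎

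### C.2 The Vote in a Ball of Small Mass

Let $T=\|W-w\|^2$ and $\mathcal L(\zeta)=\mathbb Ee^{-\zeta T}$. Call $w$ *typical* if $\|w\|^2\le Cd$ and its non-Gaussian coordinates lie in $[-K,K]$. For large $C$, a fresh noise vector is typical with probability at least $1-e^{-cd}$.

**Lemma 6.** There is $\theta_0>0$ such that for typical $w$, the function $\log\mathcal L$ is holomorphic and $O(d)$ on $|\zeta|\le2\theta_0$, and
$$|\mathcal L(\theta+\mathrm i\xi)|\le\mathcal L(\theta)(1+\xi^2)^{-cd}\qquad(|\theta|\le\theta_0,\ \xi\in\mathbb R). \tag{10}$$

*Proof.* The function $\mathcal L$ is a product over coordinates. A Gaussian coordinate of variance $v$ contributes
$$(1+2v\zeta)^{-1/2}\exp\Big(-\frac{w_i^2\zeta}{1+2v\zeta}\Big).$$
Its logarithm is $O(1+w_i^2)$ on a small disc. On a vertical line, the modulus of the exponential is largest on the real axis, and the first factor provides the decay $(1+\xi^2)^{-c}$.

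A bounded coordinate contributes a factor within $1/2$ of $1$ on a small disc. Let $\phi$ be the characteristic function of $(W_i-w_i)^2$ under the law tilted by $e^{-\theta(W_i-w_i)^2}$. The tilted density of $W_i$ has total variation $O(1)$. So van der Corput's lemma gives $|\phi(\xi)|\le C|\xi|^{-1/2}$.

Iterating the inequality $1-|\phi(2\xi)|^2\le4(1-|\phi(\xi)|^2)$ then gives $|\phi(\xi)|\le1-c\xi^2$ on any fixed bounded interval. Together these bounds give $|\phi(\xi)|\le(1+\xi^2)^{-c}$. ∎

**Lemma 7 (Tilting).** For each integer $L\ge1$ there are $\rho_0,\delta\in(0,1)$ with the following property. Let $w$ be typical, let $\rho\le\rho_0$, put $\vartheta=\sqrt{\log(1/\rho)/d}$, and assume $\vartheta|z|_+\le\delta$. Suppose that on the strip (5),
$$|A_g(\zeta)-a\zeta^j|\le\sum_{i=0}^La_i|\zeta|^i$$
for some $a\in\mathbb R$, $a_i\ge0$ and $0\le j\le L$. Then
$$b(x,\rho)=\gamma a\vartheta^j+O\Big(\sum_ia_i\vartheta^i\Big)\qquad\text{for some }\gamma\in[c,C].$$
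The mean of $2Y-1$ outside the ball of mass $1-\rho$ satisfies the same estimate with $(-1)^ja$ in place of $a$.

*Proof.* We have $\|X-x\|^2-\|z\|^2=T-q(z,Z)$. Define
$$F_f(t)=\int f(y)\,\mathbb P[T-q(z,y)\le t]\,dy .$$
Then $F_p(t)$ is the mass of a ball centered at $x$, and $F_g(t)/F_p(t)$ is the expected vote in that ball. For small $\theta>0$, Laplace inversion gives
$$F_f(t)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}\zeta=\theta}A_f(\zeta)\mathcal L(\zeta)e^{\zeta t}\frac{d\zeta}\zeta . \tag{11}$$
For $\theta<0$ the right-hand side equals $F_f(t)-F_f(\infty)$.

Let $\Lambda=\log\mathcal L$, and set
$$t_\theta=-\Lambda'(\theta),\qquad\sigma^2=\Lambda''(\theta),\qquad\kappa=\sigma\theta,\qquad B=\mathcal L(\theta)e^{\theta t_\theta}.$$
By Cauchy's estimates and (10), $\sigma^2\asymp d$ and $\Lambda'''=O(d)$. In particular $-\log B=\int_0^\theta u\Lambda''(u)\,du\asymp d\theta^2$.

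The function $\chi(\xi)=\mathcal L(\theta+\mathrm i\xi/\sigma)e^{\mathrm i\xi t_\theta/\sigma}/\mathcal L(\theta)$ converges to $e^{-\xi^2/2}$ locally uniformly as $d\to\infty$. By (10) it is $O((1+|\xi|)^{-L-2})$. Both statements are uniform in $\theta$ and $w$. Formula (11) becomes
$$F_f(t_\theta)=\frac{B\,I_f}{\kappa\sqrt{2\pi}},\qquad I_f=\frac1{\sqrt{2\pi}}\int\frac{A_f\big(\theta(1+\mathrm i\xi/\kappa)\big)}{1+\mathrm i\xi/\kappa}\,\chi(\xi)\,d\xi .$$

For $0\le i\le L$, the integral $(2\pi)^{-1/2}\int(1+\mathrm i\xi/\kappa)^{i-1}\chi(\xi)\,d\xi$ is real and tends to $1$ as $|\kappa|,d\to\infty$. The integral of the modulus is bounded for $|\kappa|\ge1$. Also $A_p(\zeta)=1+O(|\zeta||z|_+)$ by (6). Hence, when $|\kappa|$ exceeds a large constant and $|\theta||z|_+$ is below a small one,
$$I_p\in[\tfrac12,2],\qquad I_g=\gamma'a\theta^j+O\Big(\sum_ia_i|\theta|^i\Big),\qquad\gamma'\in[\tfrac12,2].$$

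For such $\theta>0$ we get $-\log F_p(t_\theta)\asymp d\theta^2$. So there are constants $c_1<C_1$ such that the mass exceeds $\rho$ at $\theta=c_1\vartheta$ and is below $\rho$ at $\theta=C_1\vartheta$. If $\rho_0$ and $\delta$ are small, the whole interval between these values satisfies both requirements on $\theta$.

By continuity, the mass equals $\rho$ at some $\theta\asymp\vartheta$, and there $b=I_g/I_p$. The same argument with $\theta<0$ handles the outside of a ball. ∎

Choose $\rho_1$ small. For typical $\rho$ and $k\le\rho_1n$ we then have $\rho\le\rho_0$ and $\vartheta^2\asymp h$.

### C.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* By (6) and Lemma 7, $b=\gamma H(z)\vartheta^m/m!+O(\vartheta^{m+1})$ on $\mathcal K$ for typical $w$ and $\rho$. For small $h$ it has the sign of $H(z)$, and $b^2\gtrsim h^m$. Apply Hoeffding's inequality and (9). ∎

*Proof of Theorem 1.* Suppose first that the signal is not aligned, so that $r_{n,k}=1$. Take a closed ball on which $gH<0$. There, as just shown, $b$ has the sign of $H$ for typical $w$ and $\rho$. So (7)–(9) give $\mathcal E\ge c$. From now on the signal is aligned.

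**Upper bound.** For typical $w,\rho$ and $\vartheta|z|_+\le\delta$, Lemmas 3 and 7 give
$$b=\frac{\gamma}{m!}H(z)\vartheta^m+O\big(|H(z)|\vartheta^{m+1}|z|_+\big)+O\big((\vartheta|z|_+)^\ell\big), \tag{12}$$
where the last term is absent if $\ell=\infty$.

Discard the points with $|z|_+>c/\sqrt h$. They have mass at most $Ce^{-c/h}$. If $\ell<\infty$, also discard the points with $|H(z)|\le Ch^{(\ell-m)/2}|z|_+^\ell$. By (1), they contribute $O(h^{(\ell-m)\beta/2})$ to (7).

At the remaining points, $b$ has the sign of $H$ and $b^2\ge ch^mH(z)^2$. By (8) and (1), they contribute at most
$$\int|g|\,e^{-ckh^mH^2}\lesssim(kh^m)^{-\beta/2}.$$
Atypical $\rho$ costs $2e^{-ck}\lesssim(kh^m)^{-\beta/2}$. Atypical $w$ costs $e^{-cd}\le e^{-c'/h}$. Together with $\mathcal E\le1$, this proves the upper bound.

**Lower bound.** Suppose $j=j_*<\infty$, and let $z=z_0+ue$ be as in Lemma 5. Then $P_i(z)=0$ for $i<m$, and $P_i(z)=O(|u|)$ for $m\le i<j$. By (6) and Lemma 7,
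$$b=\frac\gamma{j!}P_j(z)\vartheta^j+O\big(|u|\vartheta^m+\vartheta^{j+1}\big). \tag{13}$$
This estimate does not use alignment. For small $h$ it shows that $b$ has constant sign on $|u|\le ch^{(j-m)/2}$. Lemma 5 gives $\mathcal E\gtrsim h^{j-m}$.

Let $c_2$ be a small constant. If $kh^j\ge c_2$, then $h^{j-m}\gtrsim1/(kh^m)$ and we are done. Otherwise (13) gives $kb^2\le1/32$ for $|u|\le c\min\{1,(kh^m)^{-1/2}\}$. Then Lemma 5 gives $\mathcal E\gtrsim\min\{1,1/(kh^m)\}$.

If $\ell=\infty$, then (12) gives $|b|\lesssim|u|\vartheta^m$ on the segments, and the last step applies directly. ∎

## Appendix D: Remaining Proofs for Section 3

### D.1 Balls of Moderate Mass

In D.1 and D.2 the noise is standard Gaussian. Put
$$D=d-s,\qquad\varepsilon=D^{-1/2},\qquad\lambda=\|w\|^2,\qquad\alpha=(2+4\lambda/D)^{-1/2}.$$
Then $T$ has mean $D+\lambda$ and standard deviation $1/(\varepsilon\alpha)$.

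**Lemma 8.** Fix $j\ge1$ and $\rho_0>0$. Let $z$ range over a compact set on which $P_0=\dots=P_{j-1}=0$ and $P_j\ne0$. Let $\rho\in[\rho_0,1-\rho_0]$ and $v_0=\Phi^{-1}(\rho)$. Then for typical $w$,
$$\rho\,b(x,\rho)=\frac{(\varepsilon\alpha)^j}{j!}P_j(z)\big(\Phi^{(j)}(v_0)+O(\varepsilon)\big). \tag{14}$$
Moreover, for each such $z$ and $\rho$, we have $|b((z,W),\rho)|\ge c\,\varepsilon^{j+3}$ with probability at least $c$.

*Proof.* For imaginary $\zeta$,
$$\mathbb Ee^{-\zeta\varepsilon\alpha(T-D-\lambda)}=\exp\big(\varepsilon^{-2}\psi(\varepsilon\alpha\zeta)\big),\qquad\psi(\omega)=\omega-\tfrac12\log(1+2\omega)+\frac\lambda D\cdot\frac{2\omega^2}{1+2\omega}.$$
For fixed $\zeta$, the exponent equals $\zeta^2/2-\varepsilon\mu(\alpha)\zeta^3+O(\varepsilon^2)$, where $\mu(\alpha)=\alpha-\frac23\alpha^3$.

Write $t=D+\lambda+v/(\varepsilon\alpha)$. Move (11) to the imaginary axis. For $f=p$, first subtract the corresponding formula for $\Phi(v)$ to remove the pole. Expanding in $\varepsilon$ gives
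$$F_p=\Phi(v)+\varepsilon\big[\alpha a_p\Phi'(v)-\mu(\alpha)\Phi'''(v)\big]+O(\varepsilon^2),$$
$$G\triangleq\frac{j!\,F_g}{(\varepsilon\alpha)^jP_j(z)}=\Phi^{(j)}(v)+\varepsilon\big[\alpha a_g\Phi^{(j+1)}(v)-\mu(\alpha)\Phi^{(j+3)}(v)\big]+O(\varepsilon^2).$$
Here $a_p=\mathbb Eq(z,Z)$ and $a_g=P_{j+1}(z)/((j+1)P_j(z))$ do not depend on $\alpha$.

The remainders stay $O(\varepsilon^2)$ after two derivatives in $(\alpha,v)$, uniformly on compact sets. To see this, note that $\psi(\omega)/\omega^2$, $(A_p(\omega)-1)/\omega$ and $A_g(\omega)/\omega^j$ have bounded derivatives of all orders on the imaginary axis. So each derivative of the integrands in $(\varepsilon,\alpha,v)$ is bounded by a polynomial in $|\zeta|$ times
$$e^{-|\zeta|^2/2}+(1+4\varepsilon^2\alpha^2|\zeta|^2)^{-1/(4\varepsilon^2)}.$$
For small $\varepsilon$, this decays faster than any prescribed power of $|\zeta|$, uniformly in $\varepsilon$. Hence $F_p$ and $G$ have bounded derivatives up to order four in $(\varepsilon,\alpha,v)$, down to $\varepsilon=0$.

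By the implicit function theorem, the solution of $F_p=\rho$ is
$$v=v_0-\varepsilon\big[\alpha a_p-\mu(\alpha)(v_0^2-1)\big]+O(\varepsilon^2).$$
At this value of $v$,
$$G(\alpha)=\Phi^{(j)}(v_0)+\varepsilon\big[\alpha(a_g-a_p)\Phi^{(j+1)}(v_0)+\mu(\alpha)J(v_0)\big]+O(\varepsilon^2),$$
where $J(v)=(v^2-1)\Phi^{(j+1)}(v)-\Phi^{(j+3)}(v)$. This proves (14). Differentiating twice in $\alpha$ gives
$$G''(\alpha)=-4\varepsilon\alpha J(v_0)+O(\varepsilon^2).$$

The recurrence $\Phi^{(i+1)}=-v\Phi^{(i)}-(i-1)\Phi^{(i-1)}$ shows that $J=j\Phi^{(j+1)}$ at every zero of $\Phi^{(j)}$. These zeros are those of a Hermite polynomial, so they are simple. Thus $\Phi^{(j)}$ and $J$ have no common zero. By compactness, either $|G|\ge c$ for all typical $w$, or $|G''|\ge c\varepsilon$ for all typical $w$.

In the first case we are done. In the second, let $\lambda$ range over $[D,D+\sqrt D]$. Then $\alpha$ ranges over an interval of length $\asymp\varepsilon$, on which its probability density is at least $c/\varepsilon$. Since $|G''|\ge c\varepsilon$, the subset where $|G|\le c_3\varepsilon^3$ has length $O(\sqrt{c_3}\,\varepsilon)$. For small $c_3$ this is at most half of the interval. ∎

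### D.2 Proof of Theorem 3

If $k=n$, the classifier is constant, and $\mathcal E\ge c$ because $g$ takes both signs. Let $k<n$.

**Part 1.** Theorem 1 gives the upper bound. It also gives the lower bound for $k\le\rho_1n$.

Suppose $k>\rho_1n$. Since $P_0=0$, formula (11) for $f=g$ holds on the imaginary axis. Lemma 3 and (10) give $|F_g(t)|\lesssim|H(z)|d^{-m/2}$ for bounded $z$, typical $w$ and all $t$. A typical $\rho$ is at least $\rho_1/4$. So $kb^2\lesssim nu^2/d^m$ on the segments of Lemma 5. Apply that lemma with $u_1^2=c\min\{1,d^m/n\}$.

**Part 2.** By Theorem 2, $j\triangleq j_*<\infty$. Let $c_4$ be a small constant. If $n\le e^{c_4d/2}$, then with probability at least $1-2ne^{-c_4d}\ge1/2$, both $\rho$ and $1-\rho$ exceed $e^{-c_4d}$. We work on this event, with $w$ typical.

*Case $\ell=m\le1$.* This includes every signal with $m=0$. Take a closed ball on which $gH<0$. By (7) and (8), it suffices to show that $b$ has the sign of $H$ there. For $\rho\le\rho_0$ this follows from Lemma 7.

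If $m=0$, then $\int(g-P_0p)=0$, and the density of $T$ is $O(\varepsilon)$ by (10). Hence $F_g-P_0F_p=O(\varepsilon)$, which settles $\rho\ge\rho_0$.

If $m=1$, use (14) for $\rho\in[\rho_0,1-\rho_0]$, noting that $\Phi'>0$. For larger $\rho$, Lemma 7 shows that the mean outside the ball has the sign of $-H$. The mean inside has the opposite sign because $P_0=0$.

*Remaining cases.* Now $j\ge m\ge1$. If $\rho\le\rho_0$, then (13) shows that $b$ has constant sign for $|u|\le c\varepsilon^{j-m}$. The same holds if $\rho\ge1-\rho_0$, by the last statement of Lemma 7 and $P_0=0$.

Let $\rho\in[\rho_0,1-\rho_0]$. On the imaginary axis and for bounded $z$, both $A_g$ and $\nabla_zA_g$ are $O(|\zeta|^m)$, and $\nabla_zA_p=O(|\zeta|)$. So (10) and (11) give
$$\|\nabla_zF_g\|\lesssim\varepsilon^m,\qquad|\partial_tF_g|\lesssim\varepsilon^{m+1},\qquad\|\nabla_zF_p\|\lesssim\varepsilon .$$
The expansion of $F_p$ in the proof of Lemma 8 holds for all bounded $z$, and it gives $\partial_tF_p\gtrsim\varepsilon$ where $F_p=\rho$. Hence the threshold $t$ moves at speed $O(1)$ with $z$, and $\|\nabla_zb\|\lesssim\varepsilon^m$ at fixed $\rho$.

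By Lemma 8, $|b|\ge c\varepsilon^{j+3}$ at $z_0\in\Gamma_0$ with probability at least $c$. On that event, $b$ has constant sign for $|u|\le c\varepsilon^{j-m+3}$.

In all three ranges of $\rho$, Lemma 5 therefore applies with $u_1=c\varepsilon^{j-m+3}$. This gives $\mathcal E\gtrsim d^{-(j-m+3)}$. ∎

### D.3 Proof of Corollary 1

Suppose the inequality holds. Since $g$ changes sign across $\Gamma$, continuity gives $F_g\equiv0$ for $z\in\Gamma$. Taking Laplace transforms, $A_g\equiv0$ there. So $\ell=\infty$ by Theorem 2, and $P_0=0$.

Integration by parts now gives $\int F_g(t)\,dt=P_1(z)$ for every $z$. Suppose $m\ge2$. Wherever $g(z)\ne0$, the function $F_g$ has one sign and zero integral, so it vanishes. Then $H$ vanishes on an open set, which is impossible. Hence $m=1$.

Conversely, if $(m,\ell)=(1,\infty)$, then $g$ is odd under a reflection and nonnegative on one side of the mirror. For a ball centered on either side, the part lying on the other side reflects into the ball. Its contribution is cancelled by that of its image, and the rest of the ball contributes with the correct sign. ∎

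### D.4 Proof of Theorem 4

By Pizzetti's formula, for small $r$ the average of $g$ over the ball of radius $r$ centered at $z$ equals $\sum_{i\ge0}c_ir^{2i}\Delta^ig(z)$, with all $c_i>0$. This average is real analytic in $r\in\mathbb R$. If every $\Delta^ig$ vanished on $\Gamma$, condition (b) of Theorem 2 would therefore hold.

So there is a least $i\ge1$ with $\Delta^ig\not\equiv0$ on $\Gamma$. Build the segments of Lemma 5 around a point where $\Delta^ig\ne0$; the proof of that lemma does not depend on the choice of $z_*$.

For typical $\rho$ and $k\le cn$, the radius satisfies $r\asymp(k/n)^{1/d}$. The average of $p$ over the ball lies between two positive constants. Hence at $z_0+ue$,
$$b=\gamma r^{2i}\Delta^ig(z_0)+O(|u|+r^{2i+2}),\qquad\gamma\in[c,C].$$
This is (13) with $1$ in place of $\vartheta^m$ and $r^{2i}$ in place of $\vartheta^j$. The argument following (13) gives
$$\mathcal E(n,k)\gtrsim(k/n)^{4i/d}+\frac1k\gtrsim n^{-4i/(4i+d)}.\qquad∎$$
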